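\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Greedy Is Minimax Optimal with Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greedy algorithm always pulls the arm with the best average reward. Jedor, Lou\"edec and Perchet showed that its worst-case regret is sublinear when it runs on a well-chosen number of arms, with exponents larger than the minimax ones. We prove a sharper generic bound. For $K$ arms with rewards in $[0,1]$, of which $N_\eps$ are $\eps$-optimal, the regret after $T$ rounds is at most $T/(N_\eps+1)+\eps T+K$. The same bound holds up to a constant for Gaussian rewards. General subgaussian noise costs a factor $\sqrt{\log T}$, which is necessary, and which disappears if one adds Laplace noise to the observations.

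It follows that Greedy is minimax optimal in continuous-armed and many-armed bandits. It also removes the logarithmic factors from the best known adaptive guarantees in both models. With $m$ optimal arms among $n$, we show that the minimax regret is of exact order $(n-m)\sqrt{T/(nm)}$ for $T\ge n/m$, and that every algorithm is matched, up to a universal constant and for all $m$ at once, by Greedy on a random list of arms. In infinite-armed bandits with nondegenerate noise, we determine the best rate that Greedy can achieve.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly picks an arm and sees a random reward from that arm only \citep{LS}. Its regret is the expected reward lost by not playing a best arm throughout. Standard algorithms control the regret by exploring on purpose. \Greedy{} does not: it plays the arm with the largest empirical mean, so one unlucky reward can make it abandon the best arm for good.

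This risk is smaller when many arms are nearly optimal, since all of them must be unlucky. For $K$ arms with gaps $\Delta_k$ and $1$-subgaussian noise, the main theorem of \citet{JLP} states that, for every $\eps>0$,
\begin{equation}\label{eq:old}
R_T\le T\exp\big(-N_\eps\eps^2/2\big)+3\eps T+\frac{6K}{\eps}+\sum_{k=1}^K\Delta_k ,
\end{equation}
where $N_\eps$ is the number of $\eps$-optimal arms. Even when half of the arms are optimal and $K$ is tuned, the right-hand side is at least of order $T^{3/4}$. We show that the distance to the minimax rate $\sqrt T$ comes from the analysis, as the following example illustrates.

\begin{example}\label{ex:copies}
Take any $n$ arms with rewards in $[0,1]$. On these arms, \Greedy{} may have linear regret. Now list each arm $1+\lceil\sqrt{T/n}\rceil$ times and run \Greedy{} on the list, each entry keeping its own average. The regret is then at most $\sqrt{nT}+2n$ (Section~\ref{sec:generic}), which is the minimax order.
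\end{example}

\paragraph{Our results}
The main result, Theorem~\ref{thm:generic}, is a generic bound that implies \eqref{eq:old} and replaces it with
\[
R_T\le h\,\frac{T}{N_\eps+1}+\eps T+hK .
\]
Here $h=1$ for rewards in $[0,1]$ and $h=1.3$ for standard Gaussian noise. For arbitrary $1$-subgaussian noise the bound holds, up to an additive $2$, with $h=1+\sqrt{2\log T}$, and this order cannot be improved. It holds with $h=4$ if the learner adds a Laplace variable to each observation.

Table~\ref{tab} lists consequences in two models. In the many-armed model we also prove a matching lower bound that holds simultaneously for all numbers of optimal arms (Theorem~\ref{thm:lower}). This settles, up to universal constants, two questions left open by \citet{Ji}: closing the logarithmic gaps in the minimax regret, and finding Pareto optimal algorithms. In the infinite-armed model we lower the exponent $(\beta+3)/(\beta+4)$ of \citet{JLP} to $(\beta+1)/(\beta+2)$ and show that \Greedy{} can do no better in general.

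\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Model & \citet{JLP} & Best known, any algorithm & \Greedy{}, this paper\\
\midrule
Continuous, $\alpha$ known & $\widetilde O\big(T^{\frac{3\alpha+1}{4\alpha+1}}\big)$ & $O\big(T^{\frac{\alpha+1}{2\alpha+1}}\big)$ & $O\big(T^{\frac{\alpha+1}{2\alpha+1}}\big)$\\
Continuous, $\alpha$ unknown & $\widetilde O\big(T^{\frac{3\alpha+2}{4\alpha+2}}\big)$ & $O\big(T^{\frac{\alpha+2}{2\alpha+2}}\log^{3/2}T\big)$ & $O\big(T^{\frac{\alpha+2}{2\alpha+2}}\big)$\\
Many arms, $\gamma$ known & $\widetilde O\big(T^{\frac{3+\gamma}{4}}+T^{\frac12+\gamma}\big)$ & $\widetilde O\big(T^{\frac{1+\gamma}{2}}\big)$ & $O\big(T^{\frac{1+\gamma}{2}}\big)$\\
Many arms, $\gamma$ unknown & -- & $O\big(T^{\frac12+\gamma}\log^{5/2}T\big)$ & $O\big(T^{\frac12+\gamma}\big)$\\
\bottomrule
\end{tabular}
\caption{Regret for H\"older exponent $\alpha$, or for a proportion $T^{-\gamma}$ of optimal arms; $\widetilde O$ hides logarithms. The last column is for bounded or Gaussian rewards, or for subgaussian rewards with added Laplace noise. The ``unknown'' rows show one point of a trade-off curve.}
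\label{tab}
\end{table}

\paragraph{Detailed comparison with prior work on \Greedy{}}
The idea of following a good arm whose average never falls below a given level is due to \citet{Bayati}. They study Bayesian regret under a regular prior. For $\beta=1$ they obtain $\widetilde O(\sqrt T)$ with Bernoulli rewards, $\widetilde O(T^{3/4})$ with subgaussian rewards, and $\widetilde O(T^{2/3})$ with ``uniformly upward-looking'' rewards, which include Gaussians; they also treat other values of $\beta$. For the last family they already show that the probability of staying above the level is linear in the margin. \citet{OB} extend the Bernoulli result to softmax policies. \citet{JLP} remove the prior, at the price of the term $6K/\eps$. Our main new step is to show that each arm costs only a constant, whatever the gaps are. We do so by comparing each arm with a random level set by the other arms, which also avoids the logarithm that comes from a high-probability event.

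\citet{Zhou} study a fixed number of Bernoulli arms, and also reduce the dynamics to the minima of the scores. They give instance-wise envelopes for \Greedy{} and for a regularized version. In a regime of large regularization, their envelope has a gap-free cost per arm and an exponential absorption term, much like our bound. Theorem~\ref{thm:generic} is nonasymptotic, uses no regularization, and covers general rewards. Keeping several averages per arm, as in Example~\ref{ex:copies}, resembles the method of \citet{Cassel}, whose batches are filled in a fixed order. Adding noise to rewards is also a known device \citep{Kveton}; here the noise is drawn once per observation and only serves to regularize the tails.

\paragraph{Related work on bandit models}
We recall the best guarantees that we know of in each model.

\subparagraph{Continuous-armed bandits}
The minimax exponent for known smoothness goes back to \citet{Kleinberg}. \citet{LC} showed that it cannot be reached adaptively. \citet{Hadiji} found the optimal adaptive exponents, and his algorithm MeDZO attains them up to a factor $\log^{3/2}T$.

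\subparagraph{Infinite-armed bandits}
This model was introduced for Bernoulli arms by \citet{Berry} and generalized by \citet{Wang}. Dedicated algorithms attain even the optimal constant in several cases \citep{BP,CH}. Our contribution in this model concerns \Greedy{} only.

\subparagraph{Many-armed bandits}
\citet{ZN} found the optimal adaptive exponents for an unknown number of best arms, and attain them up to a factor $\log^{5/2}T$. Gap-dependent bounds are in \citet{Heide}. \citet{Ji} recently determined the minimax regret for all $m$ and $n$, and extended the impossibility of adaptation, both up to logarithmic factors.

\section{Preliminaries}

There are $K$ arms. The $i$-th pull of arm $k$ returns $X_{k,i}$. These variables are independent, and those of arm $k$ have a common law with mean $\mu_k\in[0,1]$. We fix a benchmark $\mu^\star\in[\max_k\mu_k,1]$; when the arms are taken from a larger set, it is the best mean of that set. Let $\Delta_k=\mu^\star-\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ in $T$ rounds. The regret is
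\[
R_T=\sum_{k=1}^K\Delta_k\,\E[N_k(T)] ,
\]
averaged over the choice of the arms if they are random. We write $N_\eps=\#\{k:\Delta_k\le\eps\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. A noise $\eta$ is $1$-subgaussian if $\E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$.

\paragraph{The \Greedy{} algorithm}
The index of an arm is the average of its past rewards, or $+\infty$ before its first pull. \Greedy{} pulls an arm of largest index. Ties are broken by any rule based on past observations and independent randomness. An action may appear several times among the $K$ arms, and its copies then count as separate arms.

\paragraph{The noise}
The analysis depends on how far a reward lands beyond a level, given that it crosses that level.

\begin{assumption}\label{as:over}
There are $h\ge1$ and $\delta\ge0$ such that the reward $X$ of every arm satisfies
\[
\E(X-y)_+\le h\,\P(X>y)+\delta\quad(y\ge0),\qquad
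\E(y-X)_+\le h\,\P(X<y)+\delta\quad(y\le1).
\]
\end{assumption}

Two of our results also need the rewards not to be almost deterministic.

\begin{assumption}\label{as:nondeg}
Assumption~\ref{as:over} holds with $\delta=0$, and there is $\kappa\in(0,1]$ such that $\E(X-\E X)_+\ge\kappa$ for every arm.
\end{assumption}

The next lemma, proved in Appendix~\ref{app:useful}, covers the usual cases. The law of the noise may depend on the arm.

\begin{lemma}\label{lem:noise}
Let $X=\mu+\eta$ with $\mu\in[0,1]$ and $\E\eta=0$. The following constants are valid.
\begin{enumerate}
\item[(a)] If $X\in[0,1]$: $h=1$ and $\delta=0$.
\item[(b)] If $\eta$ is standard Gaussian: $h=1.3$, $\delta=0$ and $\kappa=1/\sqrt{2\pi}$.
\item[(c)] If $\eta$ is $1$-subgaussian: any $\delta\in(0,1/2]$ and $h=1+\sqrt{2\log(1/\delta)}$.
\item[(d)] If $\eta$ is the sum of a $1$-subgaussian variable and an independent variable with density $\frac12e^{-|x|}$: $h=4$, $\delta=0$ and $\kappa=1/2$.
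\end{enumerate}
\end{lemma}

A learner can always move from case (c) to case (d) by adding a Laplace variable to each reward when it is observed. This leaves the means unchanged. We call the resulting algorithm \emph{dithered} \Greedy{}.

\section{Generic bound on \Greedy{}}\label{sec:generic}

Here is our main result. The proofs for this section are in Appendix~\ref{app:generic}.

\begin{theorem}\label{thm:generic}
Under Assumption~\ref{as:over}, for all $K,T\ge1$, the regret of \Greedy{} satisfies
\begin{equation}\label{eq:int}
R_T\le hK+2\delta T+T\int_0^{\mu^\star}\prod_{k=1}^K\Big(1-\frac{(x-\Delta_k)_+}{h}\Big)\,dx .
\end{equation}
In particular, for all $\eps\ge0$,
\begin{equation}\label{eq:main}
R_T\le\frac{hT}{N_\eps+1}+(\eps+2\delta)T+hK .
\end{equation}
If the rewards lie in $[0,1]$, then moreover
\begin{equation}\label{eq:bdd}
R_T\le\mu^\star K+T\int_0^{\mu^\star}\prod_{k=1}^K\Big(1-\frac{(x-\Delta_k)_+}{1-\mu^\star+x}\Big)\,dx .
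\end{equation}
\end{theorem}

Call the \emph{floor} of an arm the infimum of its successive averages. \Greedy{} never pulls an arm whose average is below the highest floor. So every arm earns at least that level per pull, except for an undershoot at its last pull. The undershoots give the term $hK$, and the integral bounds the expected distance from the highest floor to $\mu^\star$.

\begin{remark}
Theorem~\ref{thm:generic} implies \eqref{eq:old}. That bound is trivial for $\eps>1/3$. For $\eps\le1/3$, use Lemma~\ref{lem:noise}(c) with $\delta=\eps/2$. The integrand in \eqref{eq:int} is at most $e^{-N_\eps\eps/h}$ for $x\ge2\eps$, so
\[
R_T\le Te^{-N_\eps\eps/h}+3\eps T+hK,\qquad h=1+\sqrt{2\log(2/\eps)} .
\]
The crude estimate $h\le2/\eps$ now gives \eqref{eq:old}. In the applications below, subgaussian noise is handled by taking $\delta=1/T$ for $T\ge2$.
\end{remark}

Example~\ref{ex:copies} follows from \eqref{eq:bdd}. With $r=1+\lceil\sqrt{T/n}\rceil$ copies of each of the $n$ arms,
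\[
R_T\le\mu^\star nr+T\int_0^\infty\Big(\frac{1-\mu^\star}{1-\mu^\star+x}\Big)^rdx
=\mu^\star nr+\frac{(1-\mu^\star)T}{r-1}\le\sqrt{nT}+2n .
\]

When half of the arms are optimal and $K$ is of order $\sqrt T$, inequality \eqref{eq:main} gives $O(\sqrt{T\log T})$ for subgaussian noise. Without dithering, this is the true order.

\begin{proposition}\label{prop:log}
Let $K\ge2$ be even and $T\ge16K$. There is an instance with $K$ arms, half of them optimal, and with the same $1$-subgaussian noise law on all arms, on which \Greedy{} has regret
\[
R_T\ge\frac1{72}\max\Big\{\frac TK\sqrt{2\log K},\ K\sqrt{2\log\frac{T}{8K}}\Big\}.
\]
The right-hand side is $\Omega(\sqrt{T\log T})$, uniformly in $K$.
\end{proposition}

\section{Continuous-armed bandits}

The actions are now the points $x\in[0,1]$, and the reward of $x$ has mean $f(x)\in[0,1]$. The benchmark is the maximum of $f$.

\begin{assumption}\label{as:holder}
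There are $L,\alpha>0$ and a maximizer $x^\star$ of $f$ such that $f(x^\star)-f(x)\le L|x^\star-x|^\alpha$ for all $x\in[0,1]$.
\end{assumption}

As in \citet{JLP}, \Greedy{} runs on the grid $\{1/K,2/K,\dots,1\}$. The proof of the next theorem is in Appendix~\ref{app:cont}.

\begin{theorem}\label{thm:cont}
Under Assumptions~\ref{as:over} and~\ref{as:holder}, for every $K\ge1$,
\[
R_T\le hK+2TL^{1/(\alpha+1)}(h/K)^{\alpha/(\alpha+1)}+2\delta T .
\]
In particular, $K=\lceil L^{1/(2\alpha+1)}T^{(\alpha+1)/(2\alpha+1)}\rceil$ gives
\[
R_T\le3hL^{1/(2\alpha+1)}T^{(\alpha+1)/(2\alpha+1)}+h+2\delta T .
\]
\end{theorem}

For constant $h$ and $\delta=0$, the second bound has the minimax order in both $L$ and $T$.

The first bound holds for all $L$ and $\alpha$ at once, so it is also an adaptive guarantee. For comparison, MeDZO with parameter $B\ge\sqrt T$ satisfies
\[
R_T\le412(\log_2B)^{3/2}\max\big\{B,\ TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}\big\}
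\]
\citep[Theorem~2]{Hadiji}. Taking $K=\lceil B\rceil$, with dithering if the noise is only subgaussian, removes the logarithm. What remains matches the following lower bound \citep[Section~2.2]{Hadiji}. Let $\alpha\le\alpha'$, $L\ge L'$ and $12^\alpha/(8B)\le L\le(L')^{1+\alpha}T^{\alpha/2}2^{(1+\alpha)(8-2\alpha')}$. Then an algorithm with regret at most $B$ on the class $(L',\alpha')$ has worst-case regret at least $2^{-10}TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}$ on the class $(L,\alpha)$. In this range, the cost of adaptation is therefore determined up to a constant.

\section{Infinite-armed bandits}

In the model of \citet{Wang}, arms are drawn independently from a reservoir, and \Greedy{} runs on $K$ such draws.

\begin{assumption}\label{as:inf}
There are $\mu^\star\in(0,1]$ and $\beta,c_1,c_2>0$ such that the mean $\mu\in[0,\mu^\star]$ of a random arm satisfies $c_1\eps^\beta\le\P(\mu>\mu^\star-\eps)\le c_2\eps^\beta$ for $0<\eps\le\mu^\star$.
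\end{assumption}

The following theorem is proved in Appendix~\ref{app:inf}.

\begin{theorem}\label{thm:inf}
Let Assumption~\ref{as:inf} hold and let $K,T\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:over},
$\displaystyle R_T\le hK+T\Big(\frac{(\beta+1)h}{c_1K}\Big)^{1/(\beta+1)}+2\delta T$.
\item[(b)] If the rewards lie in $[0,1]$ and $\mu^\star=1$,
$\displaystyle R_T\le K+\Gamma(1+1/\beta)\,T\Big(\frac{\beta+1}{c_1K}\Big)^{1/\beta}$.
\item[(c)] Under Assumption~\ref{as:nondeg}, $R_T\ge c\,T^{(\beta+1)/(\beta+2)}$, where $c>0$ depends on neither $K$ nor $T$.
\end{enumerate}
\end{theorem}

By (a) and (c), the regret of the best tuned \Greedy{} under nondegenerate noise is of exact order $T^{(\beta+1)/(\beta+2)}$. In particular, the exponent $2/3$ obtained by \citet{Bayati} for Gaussian rewards and $\beta=1$ cannot be improved. In case (b) the noise of an arm vanishes as its mean approaches $1$. The choice $K=\lceil T^{\beta/(\beta+1)}\rceil$ then gives $O(T^{\beta/(\beta+1)})$, the order of the lower bound of \citet{Wang} for all algorithms. For the reward families of \citet{Bayati}, the gain in (a) and (b) is only logarithmic.

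\section{Many-armed bandits}

There are now $n$ arms, at least $m$ of which are optimal, with $1\le m<n$. Let $p=m/n$. We run \Greedy{} on $K$ arms drawn uniformly with replacement, so $K$ may exceed $n$. Define
\[
\psi_K(p)=(1-p)\min\Big\{T,\ K+\frac{T}{pK}\Big\}.
\]
The proofs for this section are in Appendix~\ref{app:many}.

\begin{theorem}\label{thm:many}
Under Assumption~\ref{as:over}, for every $K\ge1$,
\begin{equation}\label{eq:many}
R_T\le hK+\frac{hT}{pK}+2\delta T .
\end{equation}
This inequality also holds for $K\le n$ draws without replacement. Under Assumption~\ref{as:nondeg}, for $1\le K\le T$ draws with replacement,
\begin{equation}\label{eq:psi}
R_T\le\frac{288h^2}{\kappa}\,\psi_K(p).
\end{equation}
\end{theorem}

For $p\ge T^{-\gamma}$, the choices $K=\lceil T^{(1+\gamma)/2}\rceil$ and $K=\lceil\sqrt T\rceil$ give the last two rows of Table~\ref{tab}. More generally, $K=\lceil T^b\rceil$ gives the exponents $\max\{b,1+\gamma-b\}$ of \citet{ZN} with no logarithm. The next theorem shows that no algorithm improves on the family $(\psi_K)$.

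\begin{theorem}\label{thm:lower}
Fix $n\ge2$, $T\ge1$ and any algorithm. Let $\mathcal R(m)$ be its worst-case regret over $n$-armed instances with standard Gaussian noise, means in $[0,1]$, and at least $m$ optimal arms. There is $K\in\{1,\dots,T\}$ such that
\[
\mathcal R(m)\ge\frac1{438}\,\psi_K(m/n)\qquad\text{for all }1\le m<n .
\]
\end{theorem}

\begin{corollary}\label{cor:many}
The following statements hold for standard Gaussian noise with \Greedy{}, and for the class of all $1$-subgaussian noises with dithered \Greedy{}. The number of optimal arms may be taken to be at least $m$ or exactly $m$.
\begin{enumerate}
\item[(a)] The minimax regret is within universal constant factors of $(1-p)\min\{T,\sqrt{T/p}\}$, which equals $\frac{n-m}{\sqrt{nm}}\sqrt T$ for $T\ge n/m$. This order is attained with $K=T\wedge\lceil\sqrt{T/p}\rceil$.
\item[(b)] For every algorithm there is a single $K$ such that, for all $m$, the worst-case regret of \Greedy{} on $K$ draws is at most a universal constant times that of the algorithm.
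\end{enumerate}
\end{corollary}

Part (a) removes the logarithmic factors from both the upper and the lower bound of \citet{Ji}. Together, the two theorems describe the Pareto frontier: up to universal constants, a regret profile $m\mapsto\mathcal R(m)$ can be guaranteed if and only if it lies above some $\psi_K$.

\section{Conclusion}

The number of arms given to \Greedy{} is the only tuning needed to reach the minimax rate, and the optimal adaptive trade-offs, in the continuous-armed and many-armed models. The infinite-armed model shows a limit of the method. There \Greedy{} does not fully benefit from the scarcity of nearly optimal arms, and with nondegenerate noise its exponent is $(\beta+1)/(\beta+2)$.

\paragraph{Interesting directions}
We have not optimized the constants in Theorems~\ref{thm:many} and~\ref{thm:lower}, and the exact ones remain open. Our proofs also rely on the rewards of each arm being i.i.d., through a time reversal. We do not know whether the same bounds hold for martingale noise.

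\appendix

\section{Proofs of Section~\ref{sec:generic}}\label{app:generic}

\subsection{A single arm}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with mean $\mu$, and let $\bar X_j$ be the average of $X_1,\dots,X_j$. Define the floor and the first passage time below a level $\theta$ by
\[
\ell=\inf_{j\ge1}\bar X_j,\qquad \tau(\theta)=\inf\{j\ge1:\bar X_j<\theta\}.
\]
Then $\tau(\theta)$ is nonincreasing in $\theta$, and it is infinite exactly when $\ell\ge\theta$. By the law of large numbers, $-\infty<\ell\le\mu$ almost surely. The next lemma rests on two classical tools: time reversal of a random walk \citep[Chapter~XII]{Feller} and the overshoot argument of \citet{Wald}.

\begin{lemma}\label{lem:walk}
Let $\theta\in\mathbb R$, $g>0$, $\delta\ge0$, $T\ge1$ and $\tau=\tau(\theta)$.
\begin{enumerate}
\item[(i)] If $\E(X-y)_+\le g\P(X>y)+\delta$ for all $y\ge\theta$, then $\P(\ell\ge\theta)\ge(\mu-\theta-\delta)_+/g$.
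\item[(ii)] If $\E(y-X)_+\le g\P(X<y)+\delta$ for all $y\le\theta$, then $(\theta-\mu-\delta)_+\,\E[\tau\wedge T]\le g$.
\item[(iii)] If $\theta\le\mu$, $\operatorname{Var}X\le\sigma^2$ and $\E(X-\mu)_+\ge\kappa$, then $\kappa\,\E[\tau\wedge T]\le(\mu-\theta)T+2\sigma\sqrt T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_j=\sum_{i\le j}(X_i-\theta)$, $M_j=\max_{0\le i\le j}S_i$ and $W_j=M_j-S_j\ge0$. Then
\begin{equation}\label{eq:dual}
M_j-M_{j-1}=(X_j-\theta-W_{j-1})_+,\qquad \P(W_j=0)=\P(\tau>j).
\end{equation}
For the second identity, $W_j=0$ means that $S_j-S_i\ge0$ for all $i<j$. Reversing the order of $X_1,\dots,X_j$ turns this event into $\{S_1\ge0,\dots,S_j\ge0\}=\{\tau>j\}$.

(i) Condition on $W_{j-1}$ and use the hypothesis at $y=\theta+W_{j-1}$. Since $X_j>y$ implies $W_j=0$, we get $\E[M_j-M_{j-1}]\le g\P(\tau>j)+\delta$. Summing over $j\le J$,
\[
J(\mu-\theta)=\E S_J\le\E M_J\le g\sum_{j=1}^J\P(\tau>j)+J\delta .
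\]
Divide by $J$ and let $J\to\infty$. As $\P(\tau>j)\to\P(\ell\ge\theta)$, the claim follows.

(ii) The walk is nonnegative before $\tau$, so $-S_{\tau\wedge T}\le\sum_{j\le T}\ind\{\tau\ge j\}(-S_j)_+$. On $\{\tau\ge j\}$ put $y=\theta-S_{j-1}\le\theta$. Then $(-S_j)_+=(y-X_j)_+$, and $X_j<y$ exactly when $\tau=j$. Wald's identity and the hypothesis give
\[
(\theta-\mu)\E[\tau\wedge T]=-\E S_{\tau\wedge T}\le\sum_{j=1}^T\big(g\P(\tau=j)+\delta\P(\tau\ge j)\big)\le g+\delta\,\E[\tau\wedge T].
\]

(iii) By \eqref{eq:dual}, $M_j-M_{j-1}\ge\ind\{W_{j-1}=0\}(X_j-\mu)_+$. Hence
\[
\E M_T\ge\kappa\sum_{j=0}^{T-1}\P(\tau>j)=\kappa\,\E[\tau\wedge T].
\]
Also $M_T\le(\mu-\theta)T+\max_{j\le T}|\sum_{i\le j}(X_i-\mu)|$, and the last maximum has mean at most $2\sigma\sqrt T$ by Doob's $L^2$ inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

The regret is zero if $\mu^\star=0$, so assume $\mu^\star>0$. Let $\ell_k$ and $\tau_k$ be the floor and the passage times of the whole sequence $(X_{k,i})_{i\ge1}$. Running minima of indices play a similar role in the proof of the Gittins index theorem by \citet{Weber}. Set
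\[
Z_k=\mu^\star-\ell_k,\qquad Z=\min_kZ_k,\qquad Z_{-k}=\min_{j\ne k}Z_j ,
\]
with $Z_{-k}=\infty$ if $K=1$. The $Z_k$ are independent, and $Z_k\ge\Delta_k\ge0$ almost surely.

\paragraph{Bound on the number of pulls}
If $K\ge2$, some arm other than $k$ has index at least $\mu^\star-Z_{-k}$ at all times. Arm $k$ is thus never pulled again once its average is strictly below that level, and
\begin{equation}\label{eq:path}
N_k(T)\le\tau_k(\mu^\star-Z_{-k})\wedge T .
\end{equation}
The level is at most $\mu^\star\le1$ and is independent of the rewards of arm $k$. Conditioning on the other arms, Lemma~\ref{lem:walk}(ii) with $g=h$ yields
\begin{equation}\label{eq:cost}
\E\big[(\Delta_k-Z_{-k}-\delta)_+\,N_k(T)\big]\le h .
\end{equation}
Both displays are trivial for $K=1$.

\paragraph{Decomposition of the regret}
Since $\Delta_k\le\mu^\star\wedge Z_k$,
\[
\Delta_k=(\Delta_k-Z_{-k}-\delta)_++\min(\Delta_k,Z_{-k}+\delta)\le(\Delta_k-Z_{-k}-\delta)_++(\mu^\star\wedge Z)+\delta .
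\]
Multiply by $N_k(T)$ and sum over $k$. By \eqref{eq:cost} and $\sum_kN_k(T)=T$,
\begin{equation}\label{eq:decomp}
R_T\le hK+\delta T+T\int_0^{\mu^\star}\P(Z>x)\,dx .
\end{equation}

\paragraph{Putting things together}
For $x\in[0,\mu^\star]$, Lemma~\ref{lem:walk}(i) at $\theta=\mu^\star-x\ge0$ gives $\P(Z_k\le x)\ge(x-\delta-\Delta_k)_+/h$. Let $F(x)$ be the integrand in \eqref{eq:int}; it lies in $[0,1]$ for all $x\le\mu^\star$. By independence, $\P(Z>x)\le F(x-\delta)$. The integral in \eqref{eq:decomp} is therefore at most $\delta+\int_0^{\mu^\star}F$, which proves \eqref{eq:int}.

For $\eps\le x\le\mu^\star$ we have $F(x)\le(1-(x-\eps)/h)^{N_\eps}$. Thus
\[
\int_0^{\mu^\star}F\le\eps+\int_0^h(1-v/h)^{N_\eps}\,dv=\eps+\frac{h}{N_\eps+1},
\]
which proves \eqref{eq:main}.

For rewards in $[0,1]$, take $\delta=0$. Part (ii) of Lemma~\ref{lem:walk} applies at every level $\theta\le\mu^\star$ with $g=\mu^\star$. Part (i) applies at $\theta=\mu^\star-x$, for $x>0$, with $g=1-\theta$. The same argument then gives \eqref{eq:bdd}. \qed

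\subsection{Proof of Proposition~\ref{prop:log}}

Let $w\in(0,1/2]$, let $M=\sqrt{2\log(1/w)}$, and let $\xi$ be Bernoulli with mean $w$. The variables $\pm M(\xi-w)$ are $1$-subgaussian by Lemma~\ref{lem:ks}. Give half of the arms mean $1$ and the others mean $1-Mw/2\in[0,1]$. We build one instance for each term of the maximum.

\paragraph{Rare upward jumps}
Take $w=1/K$ and the noise $M(\xi-w)$. With probability at least $1-wK/2=1/2$, the first reward of every optimal arm is $1-Mw$. Let $\theta=1-3Mw/4$. The rewards of a suboptimal arm are at most $\theta+M$, so by Lemma~\ref{lem:walk}(i) with $g=M$ its floor is at least $\theta$ with probability at least $w/4$. Some suboptimal arm thus has floor at least $\theta$ with probability at least $1-e^{-1/8}\ge1/9$. These two events are independent. When both occur, no optimal arm is pulled twice. Hence
\[
R_T\ge\frac1{18}\cdot\frac T2\cdot\frac{Mw}2=\frac{TM}{72K}.
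\]

\paragraph{Rare downward jumps}
Take $w=8K/T$ and the noise $-M(\xi-w)$. Let $\theta=1+Mw/2$ and $\tau_k=\tau_k(\theta)$. All rewards are at least $\theta-M$, so Lemma~\ref{lem:walk}(ii) with $g=M$ and monotone convergence give $\E\tau_k\le2/w$ for every arm.

As long as arm $k$ has fewer than $\tau_k$ pulls, its index is at least $\theta$, and no other arm $j$ can exceed $\tau_j$ pulls. Therefore $N_k(T)\ge\min\{\tau_k,T-\sum_{j\ne k}\tau_j\}$. The sum is independent of $\tau_k$ and has mean at most $T/4$, so it is at most $T/2$ with probability at least $1/2$.

A suboptimal arm has rewards $\theta-M\xi$, so for such an arm $\P(\tau_k>t)=(1-w)^{\lfloor t\rfloor}\ge1-wt$. As $1/w\le T/2$, we obtain $\E N_k(T)\ge\frac12\E[\tau_k\wedge w^{-1}]\ge1/(4w)$. Hence
\[
R_T\ge\frac K2\cdot\frac{Mw}2\cdot\frac1{4w}=\frac{KM}{16}.
\]

Finally, on $2\le K\le T/16$ the first term of the maximum decreases in $K$ and the second increases. Both are of order $\sqrt{T\log T}$ at $K=\sqrt T$, which gives the last claim. \qed

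\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

Let $r=(h/(KL))^{1/(\alpha+1)}$ and
\[
\eps=Lr^\alpha=\frac{h}{Kr}=L^{1/(\alpha+1)}(h/K)^{\alpha/(\alpha+1)} .
\]
If $r>1$, every gap is at most $L\le\eps$ and the first bound is trivial. If $r\le1$, the points of $[0,1]$ within distance $r$ of $x^\star$ are $\eps$-optimal. They include an interval $(a,a+r]\subset(0,1]$, which contains at least $\lfloor Kr\rfloor$ grid points. So $N_\eps+1\ge Kr$, and \eqref{eq:main} gives $R_T\le hK+2\eps T+2\delta T$.

For the second bound, $B=L^{1/(2\alpha+1)}T^{(\alpha+1)/(2\alpha+1)}$ satisfies $TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}=B$. It remains to use $B\le K\le B+1$ and $h\ge1$. \qed

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\paragraph{Upper bounds}
Let $\Delta$ be the gap of a random arm. For $0\le x\le\mu^\star$,
\begin{equation}\label{eq:res}
\E(x-\Delta)_+=\int_0^x\P(\Delta<v)\,dv\ge\frac{c_1x^{\beta+1}}{\beta+1}.
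\end{equation}
Apply Theorem~\ref{thm:generic} conditionally on the arms drawn. By independence, the integrand in \eqref{eq:int} has mean at most $\exp\big(-\frac{c_1Kx^{\beta+1}}{(\beta+1)h}\big)$. When $\mu^\star=1$, the one in \eqref{eq:bdd} has mean at most $\exp\big(-\frac{c_1Kx^{\beta}}{\beta+1}\big)$. Parts (a) and (b) follow from $\int_0^\infty e^{-\lambda x^q}dx=\Gamma(1+1/q)\lambda^{-1/q}$ and from $\Gamma\le1$ on $[1,2]$.

\paragraph{Lower bound}
Let $K_0=T^{(\beta+1)/(\beta+2)}\le T$. Suppose first that $K\ge K_0$. Each of the first $K\wedge T$ pulls goes to a new arm, whose mean is independent of the past. So $R_T\ge K_0\,\E\Delta$, and $\E\Delta>0$ by Assumption~\ref{as:inf}.

Suppose now that $K<K_0$, and let $z_k=1\wedge Z_{-k}$. For $x\in[0,1]$, inequality \eqref{eq:res} at the point $\mu^\star x$ gives $\E(x-\Delta)_+\ge c_1(\mu^\star x)^{\beta+1}/(\beta+1)$. By Lemma~\ref{lem:pulls}, $\P(z_k>x)\le\exp(-c'(K-1)x^{\beta+1})$ for a constant $c'>0$. Hence $\E z_k\le CK^{-1/(\beta+1)}$ for a constant $C\ge1$.

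Let $\eps=aK^{-1/(\beta+1)}$ with $0<a\le\mu^\star$. Since $K<K_0$, we have $\sqrt T\le TK^{-1/(\beta+1)}$. As $z_k$ is independent of arm $k$, Lemma~\ref{lem:pulls} gives
\[
\sum_{k=1}^K\E\big[N_k(T)\ind\{\Delta_k<\eps\}\big]\le Kc_2\eps^\beta\,\frac{(C+4h)\,TK^{-1/(\beta+1)}}{\kappa}=\frac{c_2(C+4h)a^\beta}{\kappa}\,T .
\]
Choose the constant $a$ small enough for this to be at most $T/2$. Then $R_T\ge\eps T/2\ge aK_0/2$. \qed

\section{Proofs for many-armed bandits}\label{app:many}

\subsection{Proof of Theorem~\ref{thm:many}}

With replacement, the integrand in \eqref{eq:int} has mean at most $(1-px/h)^K\le e^{-pKx/h}$, which gives \eqref{eq:many}. Without replacement, fix $m$ optimal arms and let $H$ be the number of them that are drawn. By Vandermonde's identity,
\[
\E\frac1{H+1}=\frac{\sum_{j\ge0}\binom{m+1}{j+1}\binom{n-m}{K-j}}{(m+1)\binom nK}\le\frac{n+1}{(m+1)(K+1)}\le\frac1{pK},
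\]
and we apply \eqref{eq:main} with $\eps=0$.

We turn to \eqref{eq:psi}. If $p\le1/2$, then \eqref{eq:many} and $R_T\le T$ give $R_T\le2h\psi_K(p)$. If $K=1$, then $R_T\le(1-p)T=\psi_1(p)$. So assume $p>1/2$ and $K\ge2$, and let $z_k=1\wedge Z_{-k}$. By Lemma~\ref{lem:pulls}, averaged over the draws,
\[
\P(z_k>x)\le e^{-(K-1)px/(2h)}\le e^{-Kx/(8h)}\qquad(x\ge0).
\]
Thus $\E z_k\le8h/K$ and $\E z_k^2\le128h^2/K^2$.

We have $\Delta_k\le(\Delta_k-Z_{-k})_++z_k$, and $z_k$ is independent of the $k$-th draw. Conditionally on that draw, \eqref{eq:cost} and Lemma~\ref{lem:pulls} bound the mean of $\Delta_kN_k(T)$ by
\[
h+\frac{T\,\E z_k^2+4h\sqrt T\,\E z_k}{\kappa}\le\frac{h^2}{\kappa}\Big(1+\frac{128T}{K^2}+\frac{32\sqrt T}{K}\Big).
\]
The $k$-th draw contributes only if it is suboptimal, which has probability at most $1-p$. Summing over $k$ and using $2\sqrt T\le K+T/K$,
\[
R_T\le\frac{144h^2}{\kappa}(1-p)\Big(K+\frac TK\Big).
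\]
For $1\le K\le T$ we have $K+T/K\le2\min\{T,K+T/(pK)\}$, and \eqref{eq:psi} follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The plan is a familiar one: low regret on one class limits exploration, and one then raises the means of arms that are rarely pulled \citep{Lat,ZN}. Transferring the limit to a reference instance by a multiplicative change of measure is an idea of \citet{Ji}. To lose no logarithm, we use a reference instance that differs from the constrained ones in a single arm, together with Lemma~\ref{lem:change}.

Relabelling the arms uniformly at random does not increase any $\mathcal R(m)$. We may therefore assume that arms with equal means have equal expected numbers of pulls. Let
\[
B=\min_{1\le m<n}\frac{\mathcal R(m)}{1-m/n},
\]
and let the minimum be attained at $m=n-s$, where $1\le s<n$. Every instance with at most $s$ suboptimal arms has regret at most $Bs/n$. Taking $m=1$ shows that $B\le2T$.

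\paragraph{Reference instance}
Fix $u\in\{1,\dots,T\}$ and let $\Delta=1/(2\sqrt u)$. Let $\nu$ be an instance with $s-1$ arms of mean $1/2-\Delta$ and all other arms of mean $1/2$. We claim that
\begin{equation}\label{eq:ref}
\E_\nu[N_k(T)\wedge u]\le\frac{3B}{n\Delta}=\frac{6B\sqrt u}{n}\qquad\text{for every arm }k .
\end{equation}
If $k$ has mean $1/2-\Delta$, then $s\ge2$ and $(s-1)\Delta\,\E_\nu N_k(T)\le Bs/n$, so $\E_\nu N_k(T)\le2B/(n\Delta)$. If $k$ has mean $1/2$, lower that mean to $1/2-\Delta$. The new instance $\nu'$ has exactly $s$ suboptimal arms, so $\E_{\nu'}N_k(T)\le B/(n\Delta)$. Lemma~\ref{lem:change} with $U=\{k\}$ then gives \eqref{eq:ref}.

Taking $u=T$ and summing \eqref{eq:ref} over $k$ gives $T\le6B\sqrt T$, that is,
\begin{equation}\label{eq:B}
B\ge\sqrt T/6 .
\end{equation}

\paragraph{Hiding $m$ better arms}
Fix any $m$ and let $p=m/n$. By definition, $(1-p)B\le\mathcal R(m)$. We show that also
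\begin{equation}\label{eq:hide}
(1-p)\min\{T,T/(pB)\}\le216\,\mathcal R(m).
\end{equation}
If $36pB>\sqrt T$, then $T/(pB)<36\sqrt T\le216B$ by \eqref{eq:B}, and \eqref{eq:hide} holds.

Otherwise, take $u=\lceil(36pB)^2\rceil\le T$, with the corresponding $\Delta$ and $\nu$. Choose any set $U$ of $m$ arms and raise their means to $1/2+\Delta$. Call this instance $\nu''$. No mean has moved by more than $2\Delta=1/\sqrt u$. Writing $N_U=\sum_{k\in U}N_k(T)$, Lemma~\ref{lem:change} and \eqref{eq:ref} give
\[
\frac{\E_{\nu''}N_U}{T}\le\frac{\E_{\nu''}[N_U\wedge u]}{u}\le\frac3u\sum_{k\in U}\E_\nu[N_k(T)\wedge u]\le\frac{18pB}{\sqrt u}\le\frac12 .
\]
In $\nu''$ the arms of $U$ are optimal and all others have gap at least $\Delta$. Therefore
\[
\mathcal R(m)\ge\frac{T\Delta}2\ge\frac{T}{4(1+36pB)}\ge\frac1{148}\min\Big\{T,\frac T{pB}\Big\},
\]
which proves \eqref{eq:hide}.

\paragraph{Conclusion}
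Let $K=\lceil B/2\rceil$, which does not depend on $m$. Since $1/6\le B\le2T$, we have $1\le K\le T$ and $B/2\le K\le6B$. Hence
\[
\psi_K(p)\le(1-p)\big(6B+2\min\{T,T/(pB)\}\big)\le(6+432)\,\mathcal R(m). \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:many}}

By Lemma~\ref{lem:noise}(b) and (d), the constant in \eqref{eq:psi} is universal in both settings. Theorem~\ref{thm:lower} applies to both, since Gaussian noise is $1$-subgaussian. It also applies with exactly $m$ optimal arms. Indeed, with Gaussian noise the regret of a fixed algorithm is continuous in the means, and an instance with at least $m$ optimal arms is a limit of instances with exactly $m$. This proves (b).

For (a), let $\rho=(1-p)\min\{T,\sqrt{T/p}\}$. Then $\psi_K(p)\ge\rho$ for every $K$, and $\psi_K(p)\le3\rho$ for the stated $K$. \qed

\section{Useful results}\label{app:useful}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
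Each case is stable under $X\mapsto1-X$, so it suffices to check the first inequality of Assumption~\ref{as:over}. Fix $y\ge0$ and let $x=y-\mu\ge-1$. Case (a) is immediate.

(b) The Gaussian tail is log-concave, so $\E[\eta-x\mid\eta>x]$ is nonincreasing in $x$. At $x=-1$ it equals $1+\varphi(1)/\Phi(1)<1.3$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Also $\E\eta_+=1/\sqrt{2\pi}$.

(c) Let $a=h-1\ge1$. Then $(X-y)_+\le h\ind\{X>y\}+(\eta-a)_+$, and
\[
\E(\eta-a)_+\le\int_a^\infty e^{-t^2/2}\,dt\le e^{-a^2/2}=\delta .
\]

(d) Write $\eta=\zeta+G$, with $\zeta$ subgaussian and $G$ Laplace. For every real $v$,
\[
\E(G-v)_+=(-v)_++\tfrac12e^{-|v|}\le(-v)_++\P(G>v),\qquad \P(G>v)\ge\tfrac12e^{-v_+}.
\]
Suppose $x\ge0$ and take $v=x-\zeta$. The first relation gives $\E(\eta-x)_+\le\E(\zeta-x)_++\P(\eta>x)$. Since $t_+\le e^{t-1}$, we have $\E(\zeta-x)_+\le e^{-x-1/2}$. The second relation, Jensen's inequality and $\E(-\zeta)_+=\frac12\E|\zeta|\le\frac12$ give $\P(\eta>x)\ge\frac12e^{-x-1/2}$. Altogether, $\E(\eta-x)_+\le3\P(\eta>x)$.

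For $-1\le x<0$, the bound $(\eta-x)_+\le\eta_++\ind\{\eta>x\}$ then gives $\E(\eta-x)_+\le4\P(\eta>x)$. Finally, $\E\eta_+\ge\E G_+=1/2$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:pulls}
Fix $K$ arms that satisfy Assumption~\ref{as:nondeg}, and let $z_k=1\wedge Z_{-k}$, with $Z_{-k}$ as in Appendix~\ref{app:generic}. Then, for \Greedy{} and for $x\in[0,1]$,
\[
\E[N_k(T)\mid Z_{-k}]\le\frac{Tz_k+4h\sqrt T}{\kappa},\qquad
\P(z_k>x)\le\prod_{j\ne k}\Big(1-\frac{(x-\Delta_j)_+}{2h}\Big).
\]
\end{lemma}

\begin{proof}
Let $X$ be a reward, with mean $\mu$. Assumption~\ref{as:over} with $\delta=0$ gives
\[
\E X_+^2=2\int_0^\infty\E(X-y)_+\,dy\le2h\,\E X_+\le2h^2 ,
\]
and likewise $\E(1-X)_+^2\le2h^2$. As $(X-\mu)^2\le X_+^2+(1-X)_+^2$, the variance of $X$ is at most $4h^2$.

The first claim is trivial when $z_k=1$. Otherwise \eqref{eq:path} gives $N_k(T)\le\tau_k(\mu_k-z_k)\wedge T$, and we apply Lemma~\ref{lem:walk}(iii) with $\sigma=2h$.

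For $-1\le y<0$ we have $(X-y)_+\le X_++\ind\{X>y\}$. So $\E(X-y)_+\le2h\P(X>y)$ for all $y\ge-1$. The second claim follows from independence and Lemma~\ref{lem:walk}(i), with $\theta=\mu^\star-x$ and $g=2h$.
\end{proof}

\begin{lemma}\label{lem:change}
Let $u\ge1$ be an integer. Let $\nu$ and $\nu'$ be instances with standard Gaussian noise whose means agree outside a set $U$ and differ by at most $1/\sqrt u$ on $U$. For any algorithm, $N_U=\sum_{k\in U}N_k(T)$ satisfies $\E_{\nu'}[N_U\wedge u]\le3\,\E_\nu[N_U\wedge u]$.
\end{lemma}

\begin{proof}
Stop the interaction after the $u$-th pull in $U$, or after round $T$ if that comes first. Let $P$ and $P'$ be the laws of the stopped history under $\nu$ and $\nu'$. The variable $V=(N_U\wedge u)/u\in[0,1]$ is a function of this history. In the chain rule for relative entropy, each pull in $U$ contributes at most $1/(2u)$ and the other pulls contribute nothing. So $\mathrm{KL}(P\|P')\le\frac12\E_\nu V$. By the triangle inequality in $L^2$, and since relative entropy dominates the squared Hellinger distance,
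\[
\big(\sqrt{\E_{\nu'}V}-\sqrt{\E_\nu V}\big)^2\le\int V\big(\sqrt{dP'}-\sqrt{dP}\big)^2\le\mathrm{KL}(P\|P')\le\tfrac12\E_\nu V .
\]
Thus $\E_{\nu'}V\le(1+1/\sqrt2)^2\,\E_\nu V\le3\,\E_\nu V$.
\end{proof}

\begin{lemma}\label{lem:ks}
If $\xi$ is Bernoulli with mean $w\in(0,1/2]$, then $\sqrt{2\log(1/w)}\,(\xi-w)$ is $1$-subgaussian.
\end{lemma}

\begin{proof}
The Kearns--Saul inequality \citep[see][]{BK} states that, for $w<1/2$ and all real $\lambda$,
\[
\log\E e^{\lambda(\xi-w)}\le\frac{(1-2w)\lambda^2}{4\log((1-w)/w)} .
\]
By convexity, $-\log(1-w)\le2w\log2\le2w\log(1/w)$. Hence $\log((1-w)/w)\ge(1-2w)\log(1/w)$, and the right-hand side is at most $\lambda^2/(4\log(1/w))$. The case $w=1/2$ follows by continuity.
\end{proof}

\end{document}
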